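# Low-rank approximation from one shuffled pass: Pipelined block Krylov iteration and the fourth root of log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** When singular values decay slowly, the guarantees for randomized subspace iteration and randomized block Krylov iteration require many passes over the input matrix. This paper studies what a single pass can achieve when the rows are read in uniformly random order. For every matrix $A$ with $N$ columns, given an upper bound on its norm, a pipelined block Krylov method finds an $r$-dimensional row space with spectral-norm error $O((\log 2r\cdot\log N)^{1/4})\,\sigma_{r+1}(A)$, up to a precision floor chosen by the user. The method succeeds with probability $0.9$, and its storage is $Nr$ times polylogarithmic factors. It needs no assumption on gaps, coherence, or decay. Conversely, every one-pass algorithm with $N^{2-\gamma}$ bits of memory, for fixed $\gamma>0$, loses a factor of order $(\log N)^{1/4}$. The optimal factor is therefore $\Theta((\log N)^{1/4})$ for each fixed rank.

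## 1. Motivation

Tropp and Webber [21] compare three algorithms for approximating a matrix $A\in\mathbb R^{L\times N}$: the randomized SVD (`RSVD`), randomized subspace iteration (`RSI`), and randomized block Krylov iteration (`RBKI`). Their hard instances consist of a few signal components above a long, flat tail of noise. They concentrate on reducing the number of sequential multiplications, and their largest experiment reads the matrix from disk for each one.

For such matrices, the bounds in [21] give an error of $N^{c}\,\sigma_{r+1}(A)$ after any fixed number of multiplications, where $c>0$ depends on that number. Additional depth removes the polynomial factor, but each multiplication must wait for its predecessor to finish.

Suppose we decline to wait. We can run all the multiplications during the same pass, feeding each one the *partial sums* of the one before. This changes the computed subspace, and it raises a question:

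> How accurate can a low-rank approximation be if we read each row once, in random order, and store little more than the answer?

We answer the question up to a constant factor for each fixed rank, and up to a factor $O((\log 2r)^{1/4})$ for ranks $r\le N^{1-\gamma}$ with fixed $\gamma>0$.

## 2. One shuffled pass: Overview

### 2.1. Framework

The matrix $A$ is arbitrary and its dimensions are known. Its rows arrive one at a time in a uniformly random order. The algorithm returns an orthogonal projection $\hat\Pi$, represented by an orthonormal basis $\hat V$. The approximation is $A\hat\Pi$. This is the usual output in streaming principal component analysis. Forming the left factor $A\hat V$ takes one more pass, which brings the total to the two passes used by `RSVD`.

### 2.2. Main results

**Theorem 2.1 (One-pass error).** *Fix $A\in\mathbb R^{L\times N}$ and $1\le r<\min\{L,N\}$. Suppose we are given $M\ge\|A\|$ and a precision $\eta\in(0,1/2)$. There is an algorithm that reads the rows once, in uniformly random order, and returns an orthogonal projection $\hat\Pi$ of rank at most $r$ such that, with probability at least $0.9$,*
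$$\|A-A\hat\Pi\|\le C\,(\log 2r\cdot\log N)^{1/4}\max\{\sigma_{r+1}(A),\eta M\}.$$
*In exact arithmetic, it stores $Nr\cdot\operatorname{polylog}(LN/\eta)$ numbers and uses $LNr\cdot\operatorname{polylog}(LN/\eta)$ operations.*

The proof appears in Section 6.

For the lower bound, we count the bits retained from one row to the next. Computation is unrestricted, and the random seed is free. Section 6.4 shows that the algorithm of Theorem 2.1 needs $Nr\cdot\operatorname{polylog}(LN/\eta)$ bits in this model.

**Theorem 2.2 (Lower bound).** *Fix $\gamma\in(0,1]$ and let $N\ge N_0(\gamma)$. There is a random matrix $A$, with $N$ columns and at most $N$ exchangeable rows, that has the following property. Suppose a one-pass algorithm retains at most $N^{2-\gamma}$ bits and returns an orthogonal projection $\hat\Pi$ of rank at most $N/100$. Then, with probability at least $0.9$,*
$$\sigma_2(A)\le3\sqrt N\qquad\text{and}\qquad\|A-A\hat\Pi\|\ge c\,(\gamma\log N)^{1/4}\sqrt N .$$

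The proof appears in Section 7. The hard matrix satisfies $\|A\|\le N$ with high probability, so the choice $M=N$, $\eta=1/N$ makes the floor in Theorem 2.1 irrelevant.

The results also locate the threshold for finding the leading right singular vector $v_1$. For $r=1$, the sine of the angle between $v_1$ and the output is at most $\|A-A\hat\Pi\|/\sigma_1(A)$. Hence, for a negligible floor, a ratio
$$\sigma_1(A)^2/\sigma_2(A)^2\ge C\sqrt{\log N}$$
suffices for constant accuracy. Section 7 shows that a ratio $c\sqrt{\gamma\log N}$ does not suffice with $N^{2-\gamma}$ bits.

### 2.3. Why a fourth root?

The following heuristic is not used in the proofs. Normalize the tail to one, and let the signal have squared singular value $\theta$. A pipeline of depth $q$ sums over chains of $q$ rows, and a given chain arrives in the right order with probability $1/q!$.

Signal contributions add coherently, giving amplitude $\theta^q/q!$. Noise contributions add in mean square, giving amplitude $\sqrt{N/q!}$. The squared ratio $\theta^{2q}/(Nq!)$ peaks at about $e^{\theta^2}/N$. The signal therefore emerges at $\theta\approx\sqrt{\log N}$.

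This reasoning fails when a few rows carry the signal. The algorithm must recognize such rows and store them.

### 2.4. Plan for the paper

Section 3 reviews earlier work, and Section 4 gives pseudocode. Section 5 analyzes one pipeline, Section 6 analyzes the full algorithm, and Section 7 proves the lower bound.

### 2.5. Notation

Rows are written as column vectors. The symbols $^*$, $^\dagger$, and $\preccurlyeq$ denote the conjugate transpose, the pseudoinverse, and the positive-semidefinite (psd) order. The norm $\|\cdot\|$ is the spectral norm. The letters $c,C$ denote positive universal constants that may change between appearances. We set $\ell=1+\log r$ and $\Lambda=1+\log N$.

## 3. History

**Multipass methods.** Halko, Martinsson, and Tropp [10] analyzed `RSVD` and `RSI`. Musco and Musco [16] proved gapless bounds for `RBKI`, and Tropp and Webber [21] made them explicit. The last paper also brought parallel sums [2] into the subject. A parallel sum serves as our main Lyapunov function.

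**One-pass sketches.** Frequent Directions [8] stores $k$ vectors, and its guarantee on the squared error contains the term $(k-r)^{-1}\sum_{i>r}\sigma_i(A)^2$. For a flat tail and small $k$, this loses a power of $N$. Analyses of Oja's method [1, 9, 11] treat independent samples, with bounds that depend on variance parameters of the data.

**Spectral guarantees for streams.** The closest results concern the case $r=1$ with a large ratio $R=\sigma_1^2/\sigma_2^2$.

- Price and Xun [18] proved that $R\ge C\log L\log N$ suffices in near-linear memory, in any row order. They left higher ranks open.
- Kacham and Woodruff [12] reduced the requirement to $R\ge C\log N$ in random order. They also showed that Oja's method with any fixed learning rate can fail at $R\asymp\log N/\log\log N$. For constant $R$, their algorithm uses memory proportional to the number of heavy rows, which can be large.

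Theorems 2.1 and 2.2 identify the random-order threshold as $\sqrt{\log N}$. The upper bound covers all ranks without a gap.

**Borrowed techniques.** Our screening step adapts the ridge-leverage test and determinant potential of online row sampling [6]. The pipeline computes Taylor coefficients of Oja's iteration with respect to its step size. Complex step sizes and half-plane bounds for that iteration appear in recent work on online PCA [15].

The lower bound uses the spiked covariance model below the transition of Baik, Ben Arous, and Péché [3], transport inequalities [4, 17], and a conditioning argument from [14, 19]. Related memory lower bounds for statistical problems appear in [7].

## 4. Pseudocode

### 4.1. The pipeline

> **Algorithm 1:** `Pipe`$(m)$
>
> **Input:** A stream of rows $e\in\mathbb R^N$; rank $r$; integer $m$.
>
> 1. Set $k=4rm$ and $q=6m$. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{N\times k}$.
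> 2. Set $X_0=\Omega$ and $X_1=\dots=X_q=0$.
> 3. For each row $e$, and for $j=q,q-1,\dots,1$, update $X_j\leftarrow X_j+e(e^*X_{j-1})$.
> 4. Return $X_1,\dots,X_q$.

Let $\bar E$ list the rows in order of arrival, and let $T$ be the strictly lower triangular part of $\bar E\bar E^*$. Induction on $j$ gives
$$X_j=\bar E^*\,T^{j-1}\bar E\,\Omega .\tag{4.1}$$
Replacing $T$ by $\bar E\bar E^*$ would recover the ordinary block Krylov sequence.

### 4.2. The algorithm at a known scale

We attach clocks to the rows. Generate the order statistics of $L$ independent $\mathrm{Exp}(1)$ variables one at a time, and give the $i$th smallest to the $i$th arrival. Since the order is uniformly random, the rows of $A$ then carry independent $\mathrm{Exp}(1)$ clocks.

Suppose $A$ has been scaled so that $\sigma_{r+1}(A)\le1$. For a large universal constant $C_\star$, define
$$\mu=336\log(200r),\qquad \tau_0=\log(8/7),\qquad J=\lceil\log_2L\rceil+2,$$
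$$f_j=2^{-j},\qquad \nu_j^2=7000(j+1)\ell,\qquad\theta_j=C_\star(j+1)^5\sqrt{\ell\Lambda}.$$
*Epoch $j$* is the clock interval $(\tau_0+f_j,\ \tau_0+2f_j]$. The epochs occur in the order $j=J,\dots,1$, and each is twice as long as the one before.

> **Algorithm 2:** One pass at unit scale
>
> 1. Start with an empty matrix $K$. Until time $\tau_0$, append a row $a$ to $K$ if
> $$a^*(K^*K+\mu I)^{-1}a>4/\mu.\tag{4.2}$$
> 2. Freeze $K$ and set $\mathcal V=\operatorname{row}(K)$. Store every later row that satisfies (4.2) in a matrix $K'$. For every other later row, let $b$ be its component orthogonal to $\operatorname{row}(K)$. The rows $b$ form a matrix $B$, and those in epoch $j$ form $B_j$.
> 3. For $j=J,\dots,1$, do the following during epoch $j$.
>    - Accumulate $\Psi_jB_j$, where $\Psi_j$ has $d=\lceil C\log 2L\rceil$ rows and independent $\mathcal N(0,1/d)$ entries.
>    - If $j<J$, let $P_j$ project onto $\mathcal V^\perp$. For each row set $e=P_jb$. If $\|(\Psi_{j+1}B_{j+1})e\|^2>5$, store the row. Otherwise send $e$ to this epoch's copy of `Pipe`$(\lceil\theta_j^2/\nu_j^2\rceil)$.
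>    - When the epoch ends, add its stored rows and the columns of its pipeline output to $\mathcal V$.
> 4. At the end of the stream, return $\mathcal V+\operatorname{row}(K')$.

The first test removes rows that are large. The second removes rows whose inner products with the other rows are large in total. The tail of the spectrum cannot trigger the second test by itself, however many dimensions it occupies.

## 5. Analysis of the pipeline

One pipeline reduces the norm by a constant factor, provided that the rows of the Gram matrix are short.

**Proposition 5.1 (Pipeline error).** *Let $E$ have $N$ columns and rows $e_i$. Fix $f\in(0,1]$, $\nu\ge\sqrt\ell$, and $\theta\ge1$. Assume that, for every $i$,*
$$\|e_i\|^2\le4,\qquad\sigma_{r+1}(E)\le1,\qquad f\|E\|^2\le\theta,\qquad f\|Ee_i\|^2\le\nu^2.\tag{5.1}$$
*Give the rows independent $\mathrm{Exp}(1)$ clocks, and let $\bar E$ list in order those with clock at most $f$. Apply `Pipe`$(m)$ to $\bar E$ with $m=\lceil\theta^2/\nu^2\rceil$. Set*
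$$h=1+\log(N\theta),\qquad\xi=\nu\sqrt h/\theta,\qquad\rho=\sqrt h/\nu.$$
*With probability at least $1-C\xi^{1/3}$, every $x\in\mathbb R^N$ satisfies*
$$\|\bar Ex\|^2\le\frac{\theta}{2500}\|x\|^2+\sum_{j=1}^q\rho^{2(j-1)}\|X_j^*x\|^2.\tag{5.2}$$

By enlarging $C$, we may assume $\xi\le10^{-4}$. Then
$$\theta\ge10^4,\qquad\rho\le\theta/\nu^2,\qquad h\le\rho\theta\le m.$$

### 5.1. Overview of technical approach

The matrix $T$ is nilpotent, so polynomial filtering of eigenvalues gives no information. We work instead with the matrix polynomial
$$R(z)=(I-zT)^{-1}\bar E=\sum_{j\ge0}z^jT^j\bar E,\qquad z\in\mathbb C .$$
Its leading part grows slowly in the left half-plane. Any rapid growth in the disk $|z|\le\rho$ has low rank, and the Krylov space captures it. The maximum principle then bounds the uncaptured part at $z=0$, where $R(0)=\bar E$.

### 5.2. Resolvent bounds using parallel sums

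Let $V\in\mathbb R^{N\times r}$ contain leading right singular vectors of $E$.

**Lemma 5.2 (Resolvent bounds).** *Under the hypotheses of Proposition 5.1:*

1. *If $-2\operatorname{Re}z-4|z|^2\ge\delta>0$, then $\|R(z)\|^2\le1/\delta$.*
2. *For all $z$, $\ \mathbb E\|R(z)\|_{\rm F}^2\le N\theta\exp(2|z|\theta+|z|^2\nu^2)$.*
3. *If $\operatorname{Re}z\le0$ and $|z|\le\theta/\nu^2$, then $\mathbb E\|R(z)V\|_{\rm F}^2\le2r\theta\exp\big(5|z|^{4/3}(\theta\nu)^{2/3}\big)$.*
4. *For each $z$ there is a matrix $\tilde R(z)$, determined by the clocks, with*
$$\operatorname{rank}\big(R(z)-\tilde R(z)\big)\le rm,\qquad\mathbb E\|\tilde R(z)\|_{\rm F}^2\le N\exp(1+7|z|^2\nu^2).$$

*Proof.* Start a vector $x$ at $x_0\in\mathbb C^N$. When the $t$th row $e$ arrives, record $y_t=e^*x$ and update $x\leftarrow x+zy_te$. The recorded vector satisfies $y=\bar Ex_0+zTy$, so $y=R(z)x_0$.

*Part 1.* Each update changes $\|x\|^2$ by $(2\operatorname{Re}z+|z|^2\|e\|^2)|y_t|^2\le-\delta|y_t|^2$. Summing gives $\delta\|y\|^2\le\|x_0\|^2$.

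*The drift.* For the other parts, rescale time to $\tau\in[0,1]$, so each unseen row arrives at rate $f$. Put $S=fE^*E$, and let $S(\tau)=f\sum e_ie_i^*$, summed over the rows unseen at time $\tau$. Then
$$0\preccurlyeq S(\tau)\preccurlyeq S\preccurlyeq\theta I,\qquad e_i^*Se_i\le\nu^2 .$$
Consequently,
$$|w^*S(\tau)x|\le(w^*Sw)^{1/2}(x^*Sx)^{1/2},\qquad\mathbb E\|y\|^2\le\int_0^1\mathbb E[x^*Sx]\,d\tau.\tag{5.3}$$
For a real psd matrix $Q$, let $\Phi=x^*Qx$. Summing the jump of $\Phi$ over the unseen rows shows that its drift is at most
$$2\operatorname{Re}\big(z\,x^*QS(\tau)x\big)+|z|^2\big(\max\nolimits_ie_i^*Qe_i\big)\,x^*Sx.\tag{5.4}$$
The process is bounded and has finitely many jumps. Thus a drift bound $\kappa\Phi$ implies $\mathbb E\Phi(\tau)\le e^{\kappa\tau}\Phi(0)$, by Dynkin's formula and Grönwall's inequality.

*Part 2.* Take $Q=S$. By (5.3), the drift is at most $(2|z|\theta+|z|^2\nu^2)\Phi$. Sum the resulting bound on $\mathbb E\|y\|^2$ over an orthonormal basis of starting vectors.

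*Part 3.* The case $z=0$ follows from (5.3). Otherwise fix $\alpha\in(0,1]$, put $g=\alpha\theta$, and take the parallel sum
$$Q=S:(gI)=gS(S+gI)^{-1}=gI-g^2(S+gI)^{-1}.$$
It satisfies $Q\preccurlyeq S$, $Q\preccurlyeq gI$, and $S\preccurlyeq(2/\alpha)Q$.

The term $gI$ contributes $2g\operatorname{Re}z\cdot x^*S(\tau)x\le0$ to (5.4). For the other term, the vector $w=g^2(S+gI)^{-1}x$ obeys $w^*Sw\le g^2\Phi$. By (5.3), $|w^*S(\tau)x|\le\theta\sqrt{2\alpha}\,\Phi$. Hence the drift is at most $\kappa\Phi$ with
$$\kappa=2\sqrt{2\alpha}\,|z|\theta+2|z|^2\nu^2/\alpha .$$
The choice $\alpha=(|z|\nu^2/\theta)^{2/3}$ gives $\kappa\le5|z|^{4/3}(\theta\nu)^{2/3}$. For a unit starting vector, $\mathbb E[x^*Sx]\le(2/\alpha)ge^\kappa=2\theta e^\kappa$. Sum over the columns of $V$.

*Part 4.* Modify the process by replacing $x$ with $(I-VV^*)x$ at the times $i/m$, for $0\le i<m$. Write $\tilde R(z)x_0$ for the recorded vector. The two processes agree whenever the original one has $V^*x=0$ at all these times. That requirement imposes at most $rm$ linear conditions on $x_0$, which proves the rank bound.

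Split $S=S_{\rm h}+S_{\rm t}$, where $S_{\rm h}=SVV^*$ and $S_{\rm t}\preccurlyeq I$. On $[i/m,(i+1)/m)$, use
$$Q=S_{\rm t}+\chi S_{\rm h},\qquad\chi=\exp(1+i-m\tau)\in(1,\mathrm e].$$
Then $S\preccurlyeq Q\preccurlyeq\mathrm eS$. A reset does not increase $\Phi$, because it sets $x^*S_{\rm h}x$ to zero and preserves $x^*S_{\rm t}x$.

The time derivative of $Q$ adds $-m\chi\,x^*S_{\rm h}x$ to the drift. By (5.3), the first term of (5.4) is at most
$$2|z|\big(\chi\theta\,(x^*S_{\rm h}x)^{1/2}+\Phi^{1/2}\big)\Phi^{1/2}\le m\chi\,x^*S_{\rm h}x+\big(\mathrm e|z|^2\theta^2/m+2|z|\big)\Phi .$$
The second term is at most $\mathrm e|z|^2\nu^2\Phi$. Since $\theta^2/m\le\nu^2$ and $2|z|\le1+|z|^2\nu^2$, the total drift is at most $(1+7|z|^2\nu^2)\Phi$. After the first reset, $\Phi\le\|x_0\|^2$. Sum over an orthonormal basis. ∎

### 5.3. Proof of Proposition 5.1

Define
$$Z=\begin{bmatrix}\bar E\Omega&\rho T\bar E\Omega&\cdots&(\rho T)^{q-1}\bar E\Omega\end{bmatrix},\qquad D=(I+ZZ^*)^{-1/2}.$$
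Both $D$ and $DZ$ are contractions. With $\delta=10^4/\theta\le1$, put
$$U(z)=\mathbb E\log_+\big(\delta\,\|DR(z)V\|^2\big).$$
The logarithm of the norm of a matrix polynomial is subharmonic. Here the degrees and coefficients are uniformly bounded, so $U$ is continuous and subharmonic.

Parts 1 and 3 of Lemma 5.2, with Jensen's inequality, give
$$U(z)=0\quad\text{if }-2\operatorname{Re}z-4|z|^2\ge\delta,\tag{5.5}$$
$$U(z)\le C\ell+\kappa|z|^{4/3}\quad\text{if }\operatorname{Re}z\le0,\ |z|\le\rho,\tag{5.6}$$
where now $\kappa=5(\theta\nu)^{2/3}$.

*Step 1: A bound on the whole disk.* Fix $|z|\le\rho$ and set $G=\sum_{j\ge q}z^jT^j\bar E$. Parseval's identity on the circle of radius $2\rho$ and part 2 of the lemma yield
$$\sum_j(2\rho)^{2j}\,\mathbb E\|T^j\bar E\|_{\rm F}^2\le N\theta e^{4\rho\theta+4h}\le N\theta e^{8m}.$$
By Cauchy–Schwarz and $q=6m$,
$$\mathbb E\|G\|_{\rm F}^2\le\tfrac43\,4^{-q}N\theta e^{8m}\le2N\theta .$$
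The matrix $(R-G)\Omega$ equals $Z$ times a matrix of norm at most $\sqrt q$. Therefore $\|DR\Omega\|\le\sqrt q+\|G\|\|\Omega\|$.

Taking real and imaginary parts in part 4, choose a real matrix $W$ with $n\le2rm$ orthonormal columns such that $R-\tilde R=(R-\tilde R)WW^*$. It depends only on the clocks. Given the clocks, $\Omega_1=W^*\Omega$ is an $n\times k$ Gaussian matrix, so [10, Prop. 10.1] gives
$$\mathbb E\|\Omega_1^\dagger\|_{\rm F}^2=n/(k-n-1)\le2.$$
Set $Y=\Omega\Omega_1^\dagger W^*$. Since $W^*(I-Y)=0$, we have
$$DR=(DR\Omega)\,\Omega_1^\dagger W^*+D\tilde R(I-Y).$$
It follows that
$$1+\|DR\|\le(1+\sqrt q)(1+\|G\|)(1+\|\tilde R\|)(1+\|\Omega\|)(1+\|\Omega_1^\dagger\|).$$
Each factor has second moment at most $e^{Ch}$, because $m\le2\theta^2$, $r\le N$, and $\rho^2\nu^2=h$. Taking logarithms and using Jensen's inequality,
$$U(z)\le Ch\qquad\text{for }|z|\le\rho.\tag{5.7}$$

*Step 2: From radius $\rho$ to smaller radii.* Let $\omega(w)=\frac4\pi\operatorname{Re}\arctan w$. This bounded harmonic function on the right half of the unit disk equals $0$ on the diameter and $1$ on the arc. It satisfies $\omega(w)\le2|w|$ for $|w|\le1/2$.

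On the imaginary axis, $-2\operatorname{Re}z^{4/3}=|z|^{4/3}$. By (5.6) and (5.7), the harmonic function
$$C\ell-2\kappa\operatorname{Re}z^{4/3}+(Ch+2\kappa\rho^{4/3})\,\omega(z/\rho)$$
dominates $U$ on the boundary of the right half-disk of radius $\rho$, apart from the two corners. By the maximum principle for bounded functions, it dominates $U$ inside.

Now $\kappa\rho^{1/3}=5\theta\xi^{1/3}$ and $h/\rho=\theta\xi$. Using (5.6) for the left half, we obtain
$$U(z)\le C\big(\ell+\theta\xi^{1/3}|z|\big)\qquad\text{for }|z|\le\rho/2 .$$
Put $\rho_0=\min\{\rho,1\}/8$, and let $U_0$ be the maximum of $U$ on $|z|\le\rho_0$. Both $\ell$ and $\ell/\rho$ are at most $\nu\sqrt h=\theta\xi$. Hence
$$U_0\le C\rho_0\,\theta\,\xi^{1/3}.\tag{5.8}$$

*Step 3: From radius $\rho_0$ to the origin.* We claim that $U(0)\le8\delta U_0/\rho_0$. This is trivial if $\delta>\rho_0/8$. Otherwise substitute $z=\zeta/(1-2\zeta)$, for which
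$$-2\operatorname{Re}z-4|z|^2=-2\operatorname{Re}\zeta\,/\,|1-2\zeta|^2 .$$
Consider the half-disk $\{|\zeta+\delta|\le\rho_0/4,\ \operatorname{Re}\zeta\ge-\delta\}$, which contains $0$. On this set, $|z|\le\rho_0$ and $|1-2\zeta|^2\le2$. Thus $U\le U_0$ on its arc, and $U=0$ on its diameter by (5.5). The maximum principle gives $U(0)\le U_0\,\omega(4\delta/\rho_0)$, which proves the claim. By (5.8), $U(0)\le C\xi^{1/3}$.

*Step 4: Conclusion.* By Markov's inequality, $\|D\bar EV\|^2\le\mathrm e/\delta$ except with probability $C\xi^{1/3}$. Since $\|\bar E(I-VV^*)\|\le1$, on this event
$$\|D\bar E\|^2\le\mathrm e/\delta+1\le\theta/2500.$$
Finally, $I\preccurlyeq D^2+ZZ^*$, and (4.1) identifies the blocks of $\bar E^*Z$ as $\rho^{j-1}X_j$. This proves (5.2). ∎

## 6. Analysis of the full algorithm

**Proposition 6.1 (Error at a known scale).** *Suppose $\sigma_{r+1}(A)\le1$ and $\|A\|\le1/\eta$. With probability at least $0.95$, Algorithm 2 stores at most $r\cdot\operatorname{polylog}(LN/\eta)$ vectors, and every unit vector $x$ orthogonal to its output satisfies $\|Ax\|^2\le C\sqrt{\ell\Lambda}$.*

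We prove the proposition in Sections 6.1 and 6.2 and deduce Theorem 2.1 in Section 6.3.

### 6.1. Reduction to bounded rows

**Lemma 6.2 (Samples are representative).** *Suppose the rows of a matrix $B$ have squared norm at most $4$, and $\sigma_{r+1}(B)\le1$. Form $B'$ by including each row independently with probability $p$. For $t\ge1$, with probability at least $1-2re^{-t}$, every unit vector $x$ satisfies*
$$\|B'x\|^2\le3p\|Bx\|^2+42t,\qquad p\|Bx\|^2\le4\|B'x\|^2+45t .$$

*Proof.* Let $V$ contain $r$ leading right singular vectors of $B$. Put $H=BV$, $H'=B'V$, and $F=pH^*H+40tI$. The matrix
$$F^{-1/2}(H'^*H'-pH^*H)F^{-1/2}$$
is a sum of independent, centered $r\times r$ matrices. Each summand has norm at most $\varrho=1/(10t)$, and the matrix variance is at most $\varrho$. By the matrix Bernstein inequality [20, Thm. 1.4], the sum has norm at least $1/2$ with probability at most
$$2r\exp\Big(-\frac{1/8}{\varrho+\varrho/6}\Big)\le2re^{-t}.$$
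Outside this event,
$$\tfrac p2H^*H-20tI\preccurlyeq H'^*H'\preccurlyeq\tfrac{3p}2H^*H+20tI .$$
The claims follow because $\big|\|B'x\|-\|H'V^*x\|\big|\le1$ and $0\le\|Bx\|^2-\|HV^*x\|^2\le1$. ∎

We now analyze steps 1 and 2 of Algorithm 2. Write $|K|$ for the number of rows of $K$.

*Few rows are stored.* Each row added to $K$ raises $\log\det(I+KK^*/\mu)$ by at least $\log(1+4/\mu)\ge2/\mu$.

For an upper bound, split $KK^*=G_1+G_2$ according to the leading $r$ right singular vectors of $A$ and their complement. Then $G_1$ has rank at most $r$, and $\operatorname{tr}G_2\le|K|$. By concavity of the log-determinant,
$$2|K|/\mu\le\log\det(I+G_1/\mu)+\operatorname{tr}G_2/\mu\le r\log(1+\|A\|^2)+|K|/\mu .$$
Thus $|K|\le\mu r\log(1+\eta^{-2})$.

Rows enter $K$ at a rate equal to the number of unseen rows that satisfy (4.2). The left side of (4.2) decreases as $K$ grows, so this rate is at least $|K'|$ throughout $[0,\tau_0]$. Hence $\tau_0\,\mathbb E|K'|\le\mathbb E|K|$. With probability at least $0.99$, we have $|K'|\le800\mu r\log(1+\eta^{-2})$.

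*The discarded rows are harmless.* Let $A_0$ contain the rows that arrive before $\tau_0$ and are not stored. Each one belongs to the deterministic set of rows with $a^*(A^*A+\mu I)^{-1}a\le4/\mu$.

Multiply the matrix of those rows on the right by $\sqrt\mu\,(A^*A+\mu I)^{-1/2}$. The result satisfies the hypotheses of Lemma 6.2 and has squared norm at most $\mu$. Apply the lemma with $p=1/8$ and $t=\log(200r)$. Since $3\mu/8+42t=\mu/2$, with probability at least $0.99$,
$$A_0^*A_0\preccurlyeq\tfrac12(A^*A+\mu I).$$
If a unit vector $x$ is orthogonal to the rows of $K$ and $K'$, then $\|Ax\|^2=\|A_0x\|^2+\|Bx\|^2$. Therefore
$$\|Ax\|^2\le2\|Bx\|^2+\mu.\tag{6.1}$$

Finally, failure of the test (4.2) implies $\|b\|^2\le4$. Also $\sigma_{r+1}(B)\le1$, since deleting rows and projecting cannot increase singular values.

### 6.2. Induction over the epochs

Condition on the history at time $\tau_0$. This fixes $B$, and its rows have fresh independent exponential clocks. Each row falls in epoch $j$ with probability $e^{-f_j}-e^{-2f_j}\in[f_j/3,f_j]$.

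Apply Lemma 6.2 with $t_j=\log(400rj^2)\le6j\ell$. With probability at least $0.99$, for all $j$ and all unit $x$,
$$\|B_jx\|^2\le3f_j\|Bx\|^2+42t_j,\qquad f_j\|Bx\|^2\le12\|B_jx\|^2+135t_j.\tag{6.2}$$

Given $B_{j+1}$ and $P_j$, the matrix $\Psi_{j+1}$ is Gaussian. By chi-squared tail bounds and a union bound, with probability at least $0.99$, every vector $e=P_jb$ obtained from a row of $B$ and an index $1\le j<J$ satisfies
$$\tfrac12\|B_{j+1}e\|^2-1\le\|\Psi_{j+1}B_{j+1}e\|^2\le2\|B_{j+1}e\|^2+1.\tag{6.3}$$
The additive slack is reserved for Section 6.4.

Let $P_0$ project onto $\mathcal V^\perp$ after epoch 1. We prove by downward induction that
$$f_j\|BP_j\|^2\le\theta_j,\qquad j=J-1,\dots,0.\tag{6.4}$$
The case $j=J-1$ holds because $\|B\|^2\le4L$. Assume (6.4) for some $j\ge1$.

*The pipeline hypotheses hold.* Let $E$ contain the rows $e=P_jb$ that are unseen at the start of epoch $j$ and would be sent to its pipeline. By (6.3), each has $\|B_{j+1}e\|^2\le12$. Since $f_j=2f_{j+1}$, (6.2) gives
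$$f_j\|Ee\|^2\le f_j\|Be\|^2\le2\,(144+540\,t_{j+1})\le\nu_j^2 .$$
Thus (5.1) holds with $(f,\theta,\nu)=(f_j,\theta_j,\nu_j)$.

The matrix $E$ is determined at the start of epoch $j$, and its rows then have fresh clocks. We may therefore apply Proposition 5.1 conditionally on that history, whenever (5.1) holds. Here $h\le C(j+1)\Lambda\log C_\star$, so
$$\xi\le\frac{C\sqrt{\log C_\star}}{C_\star(j+1)^4}.$$
The failure probabilities $C\xi^{1/3}$ sum to at most $0.01$ when $C_\star$ is large.

*The norm decreases.* Let $x$ be a unit vector in the range of $P_{j-1}$. It is orthogonal to the rows stored in epoch $j$ and to the pipeline output. By (5.2), with room to spare, $\|B_jx\|^2\le\theta_j/2000$. Since $\theta_j\le32\theta_{j-1}$, (6.2) yields
$$f_{j-1}\|Bx\|^2\le\frac{24\,\theta_j}{2000}+270\,t_j\le0.4\,\theta_{j-1}+1620\,j\ell\le\theta_{j-1}.$$
This completes the induction.

*Few rows are stored.* Let $G$ be the Gram matrix of the rows of $B_{j+1}P_j$ and $B_jP_j$ together. By (6.2) and (6.4), $\|G\|\le C\theta_j$. All eigenvalues of $G$ after the $r$th are at most $1$. Hence
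$$G^2\preccurlyeq I+\|G\|^2\,\Pi$$
for an orthogonal projection $\Pi$ of rank at most $r$.

If row $i$ is stored in epoch $j$, then (6.3) gives $(G^2)_{ii}\ge\|B_{j+1}e_i\|^2>2$. So $\Pi_{ii}>\|G\|^{-2}$, and at most $Cr\theta_j^2$ rows are stored. The pipeline adds $24r\lceil\theta_j^2/\nu_j^2\rceil^2$ vectors. The total over $j\le J$ is $r\cdot\operatorname{polylog}(LN)$.

Combining (6.1) with (6.4) at $j=0$ gives $\|Ax\|^2\le2\theta_0+\mu\le C\sqrt{\ell\Lambda}$. We have excluded five events, each of probability at most $0.01$. This proves Proposition 6.1. ∎

### 6.3. Proof of Theorem 2.1

During the same pass, run Algorithm 2 on $A/\sigma$ for every $\sigma=2^{-i}M\ge\eta M$, where $i=0,1,\dots$. Stop and discard any run that exceeds the storage bound of Proposition 6.1. Let $Q$ be an orthonormal basis for the sum of the remaining outputs. It has at most $k_{\max}=r\cdot\operatorname{polylog}(LN/\eta)$ columns.

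One of the scales satisfies $\sigma_{r+1}(A)\le\sigma\le2\max\{\sigma_{r+1}(A),\eta M\}$. With probability at least $0.95$, its run succeeds, and then
$$\|A(I-QQ^*)\|\le C(\ell\Lambda)^{1/4}\sigma .$$

To reduce the rank, also accumulate $\Psi A$, where $\Psi$ is an independent, normalized Gaussian matrix with $Ck_{\max}$ rows. By the Gaussian subspace embedding property [13], with probability at least $0.99$,
$$\tfrac12\|AQw\|\le\|\Psi AQw\|\le2\|AQw\|\qquad\text{for all }w .$$
Let $\hat V$ be $Q$ times the leading $r$ right singular vectors of $\Psi AQ$, or $Q$ itself if it has fewer than $r$ columns. A unit vector $x\in\operatorname{range}(Q)$ orthogonal to $\hat V$ obeys
$$\|Ax\|\le2\sigma_{r+1}(\Psi AQ)\le4\sigma_{r+1}(A).$$
Hence $\|A-A\hat V\hat V^*\|\le4\sigma_{r+1}(A)+\|A(I-QQ^*)\|$, which is the stated bound.

Each row costs $Nr\cdot\operatorname{polylog}(LN/\eta)$ operations, where (4.2) is evaluated through an updated Cholesky factor of $KK^*+\mu I$. The orthogonalizations and the final SVD cost $Nr^2\cdot\operatorname{polylog}(LN/\eta)$. ∎

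### 6.4. Finite storage

For comparison with Theorem 2.2, we check that the retained state can be rounded. In that model, arithmetic between rows is exact and the seed is free.

Round each incoming entry to a multiple of $\eta M/(LN)$. This perturbs $A$ by at most $\eta M$, which affects only the constants. Stored rows then need $O(\log(LN/\eta))$ bits per entry. Define every projection exactly from the stored vectors.

The remaining state consists of counters, sketches, and pipeline blocks. After each update, round the sketches and blocks to multiples of $2^{-P}$, in units of the relevant scale.

Let $\Delta_j$ be the largest error in $X_j$. Since $\|e\|^2\le4$,
$$\Delta_j\le L\big(4\Delta_{j-1}+\sqrt{Nk}\,2^{-P}\big),\qquad\text{so}\qquad\Delta_j\le(5L)^q\sqrt{Nk}\,2^{-P}.$$
For a suitable $P=\operatorname{polylog}(LN/\eta)$, the sum in (5.2) is at most $1$ whenever $x$ is a unit vector orthogonal to the rounded blocks. The induction permits this, because $\theta_j/2500+1\le\theta_j/2000$. The same precision preserves (6.3) and changes $\Psi A$ by at most $\eta M$.

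Except with probability $0.01$, all the Gaussian matrices have norm polynomial in $LN/\eta$. Since $\|X_j\|\le(4L)^j\|\Omega\|$, the integer parts also have polylogarithmic length. The state therefore fits in $Nr\cdot\operatorname{polylog}(LN/\eta)$ bits, and the success probability remains above $0.9$.

## 7. The lower bound

This section proves Theorem 2.2. We cut the stream into blocks, each too short to reveal the signal. The distance between the posterior and the prior then grows by at most a constant factor per block, plus a small term due to the memory.

### 7.1. The hard instance

Set
$$s=\lfloor(\gamma/8)\log_2N\rfloor,\qquad\beta=\sqrt s/10,\qquad n=\lfloor N/s\rfloor .$$
Take $N$ large, so that $\beta\ge1$. Draw $u$ from the uniform measure $\lambda$ on the unit sphere of $\mathbb R^N$. Given $u$, let $A$ have $sn$ independent $\mathcal N(0,I+\beta uu^*)$ rows. The rows are exchangeable, so shuffling does not change the law of the stream.

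Let $\mathsf P_u$ be the law of a block $X$ of $n$ rows. The Gaussian formula for relative entropy gives
$$\mathrm{KL}(\mathsf P_u\,\|\,\mathsf P_v)=\frac{n\beta^2}{2(1+\beta)}\big(1-\langle u,v\rangle^2\big)\le\frac{n\beta}2\|u-v\|^2.\tag{7.1}$$
The posterior of $u$ given one block is
$$\pi_X(du)\propto\exp\Big(\frac{\beta}{2(1+\beta)}\|Xu\|^2\Big)\lambda(du).$$

Write $W_2$ for the quadratic Wasserstein distance with Euclidean cost. We use the following consequence of the Bakry–Émery criterion and the Otto–Villani theorem [4, 17].

**Fact.** *Let $\pi\propto e^{-\varphi}$ be a smooth probability density on the unit sphere of $\mathbb R^d$. Suppose $(d-2)I+\operatorname{Hess}\varphi\succcurlyeq\kappa I$ with $\kappa>0$. Then*
$$\operatorname{Var}_\pi g\le\kappa^{-1}\mathbb E_\pi\|\nabla g\|^2,\qquad W_2(\pi',\pi)^2\le2\kappa^{-1}\mathrm{KL}(\pi'\|\pi)$$
*for every smooth function $g$ and every probability measure $\pi'$.*

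**Lemma 7.1 (One block leaves a diffuse posterior).** *With probability at least $1-2e^{-n/2}$, the Fact applies to $\pi_X$ with $\kappa=N/(5\beta)$.*

*Proof.* Write $X=G(I+\beta uu^*)^{1/2}$ with $G$ standard Gaussian. Gaussian norm bounds [5] show that, with the stated probability,
$$\|X\|^2\le\|G\|^2+\beta\|Gu\|^2\le(\sqrt N+2\sqrt n)^2+4\beta n\le N\Big(1+\frac1{2\beta}\Big).$$
The last step uses $n\le N/(100\beta^2)$. The spherical Hessian of $-\frac12\|Xu\|^2$ in a unit tangent direction $v$ is $\|Xu\|^2-\|Xv\|^2\ge-\|X\|^2$. The curvature is therefore at least
$$N-2-N\,\frac{\beta+1/2}{\beta+1}\ge\frac N{5\beta}.\qquad∎$$

For a random unit vector $v$ and a random variable $Y$, define
$$\mathcal W(v\mid Y)=\big(\mathbb E\,W_2(\operatorname{law}(v\mid Y),\lambda)^2\big)^{1/2}.$$

**Lemma 7.2 (A short summary of one block).** *Let $X$ have the marginal law of a block. Let $Y$ be jointly distributed with $X$ and have entropy at most $H$. Suppose $\operatorname{law}(v\mid X,Y)=\pi_X$. For each integer $1\le m\le N/2$,*
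$$\mathcal W(v\mid Y)^2\le C\Big(\frac{H}{mN}+\frac{\beta m}N+e^{-n/2}\Big).$$

*Proof.* Given $(X,Y)$, draw $v_1,\dots,v_m$ independently from $\pi_X$. By the chain rule for mutual information, some $i\le m$ satisfies $I(v_i;Y\mid v_{<i})\le H/m$.

Let $\Pi$ project onto the span of $v_{<i}$, and let $\tilde v$ be the normalization of $(I-\Pi)v_i$. The joint law of $v_1,\dots,v_m$ is rotation invariant. Thus, given $v_{<i}$, the vector $\tilde v$ has the uniform law $\lambda'$ on the unit sphere of $\ker\Pi$. Applying the Fact to $\lambda'$,
$$\mathbb E\,W_2\big(\operatorname{law}(\tilde v\mid Y,v_{<i}),\lambda'\big)^2\le\frac6N\,I(\tilde v;Y\mid v_{<i})\le\frac{6H}{mN}.$$

Next, $\|v_i-\tilde v\|^2\le2\|\Pi v_i\|^2$. The measure $\pi_X$ is symmetric, so Lemma 7.1 and the variance bound give
$$\mathbb E\|\Pi v_i\|^2\le5\beta m/N+2e^{-n/2}.$$
The same normalization, applied to a uniform vector, shows that $W_2(\lambda',\lambda)^2\le2m/N$.

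The triangle inequality now bounds $\mathcal W(v_i\mid Y,v_{<i})$. Dropping $v_{<i}$ from the conditioning can only decrease this quantity, by convexity of $W_2^2$. ∎

### 7.2. Proof of Theorem 2.2

Fix the seed of the algorithm. Let $Y_t$ list its memory states after blocks $1,\dots,t$, and put $w_t=\mathcal W(u\mid Y_t)$. Then $w_0=0$, and $Y_t$ has entropy at most $sN^{2-\gamma}$.

Let $X$ be block $t+1$. Using an optimal coupling given $Y_t$, construct a uniform unit vector $v$ that is independent of $Y_t$ and satisfies $\mathbb E\|u-v\|^2=w_t^2$. Take $v$ conditionally independent of $X$ given $(u,Y_t)$. Since $\operatorname{law}(X\mid u,v,Y_t)=\mathsf P_u$, convexity and (7.1) give
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X\mid v,Y_t)\,\|\,\mathsf P_v\big)\le n\beta w_t^2/2 .$$
The left side is the relative entropy of the law of $(Y_t,v,X)$ with respect to $\operatorname{law}(Y_t)\otimes\lambda(dv)\mathsf P_v(dX)$. Applying the chain rule in the other order,
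$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(v\mid X,Y_t)\,\|\,\pi_X\big)\le n\beta w_t^2/2 .$$
By Lemma 7.1, there is a vector $v'$ with $\operatorname{law}(v'\mid X,Y_t)=\pi_X$ and
$$\mathbb E\|v-v'\|^2\le\frac{10\beta}N\cdot\frac{n\beta w_t^2}2+8e^{-n/2}\le\frac{w_t^2}{20}+8e^{-n/2}.$$

The variable $Y_{t+1}$ is a function of $(X,Y_t)$. Hence Lemma 7.2 applies to $v'$ and $Y_{t+1}$, and we take $m=\lceil N^{1-\gamma/2}\rceil$. By the triangle inequality,
$$w_{t+1}\le\big(\mathbb E\|u-v'\|^2\big)^{1/2}+\mathcal W(v'\mid Y_{t+1})\le2w_t+C\sqrt s\,N^{-\gamma/4}.$$
Since $2^s\le N^{\gamma/8}$, we obtain $w_s=o(1)$, uniformly in the seed.

The output $\hat\Pi$ is a function of $Y_s$. Couple $u$ with a uniform vector independent of $Y_s$ to get
$$\big(\mathbb E\|\hat\Pi u\|^2\big)^{1/2}\le\big(\mathbb E\operatorname{rank}\hat\Pi/N\big)^{1/2}+w_s\le0.1+o(1).\tag{7.2}$$
So $\|\hat\Pi u\|^2\le1/2$ with probability at least $0.98-o(1)$. With probability $1-o(1)$, we also have
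$$\sigma_2(A)\le\|A(I-uu^*)\|\le3\sqrt N,\qquad\|Au\|^2\ge\beta N/4 .$$
On these events,
$$\|A-A\hat\Pi\|\ge\|Au\|\,\|(I-\hat\Pi)u\|-\|A(I-uu^*)\|\ge\big(\sqrt{\beta/8}-3\big)\sqrt N .$$
Since $\beta\asymp\sqrt{\gamma\log N}$, the theorem follows. ∎

On the same events, $\sigma_1(A)^2/\sigma_2(A)^2\ge\beta/36$, and the sine of the angle between $u$ and the leading right singular vector is at most $6/\sqrt\beta$. For a rank-one output, the middle expression in (7.2) is $o(1)$. The output is therefore asymptotically orthogonal to the leading singular vector. This proves the threshold claim in Section 2.2.

## 8. Conclusion

The multiplications in block Krylov iteration can overlap within a single shuffled pass. After setting aside a small number of rows, the resulting method has error factor $O((\log2r\cdot\log N)^{1/4})$ for every matrix, down to the chosen precision floor. For fixed rank, no one-pass method with $N^{2-\gamma}$ bits improves this order.

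The result has limitations. We do not know whether the factor $(\log2r)^{1/4}$ is necessary. The constants and the powers of the logarithms in the storage bound are large, and we have not analyzed floating-point stability. The algorithm thus establishes what one pass can achieve, and a practical version remains to be designed.
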